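# ON PERCEPTRONS THAT STORE A FIXED NUMBER OF EXAMPLES

Claude

*Autonomous unpublished manuscript*

We construct a learning machine that reads independent examples once and stores $O(m^3\log 2m)$ of them, where $m$ is the dimension, together with as many counters of logarithmic length. For every separable distribution and every $n$, its answer has exactly the distribution of the generalized portrait (hard-margin support vector machine) of $n$ examples. It reads at most $6mn$ examples on average. The order $mn$ is necessary for machines of fixed memory whose answer is the portrait of stored examples. A vote of three portraits, with the same order of memory, has mean error $O(m/t)$ after $t$ examples, which is the best order possible even with unlimited memory. No margin is assumed. A fixed-memory method is also given for classes of finite Vapnik–Chervonenkis dimension and finite dual Helly number.

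## 1. Introduction

In 1964 Vapnik and Chervonenkis [1] described a perceptron whose weights form the generalized portrait of a pattern. Up to normalization, this is the shortest vector $\psi$ in Euclidean space $E_m$ such that $(\psi,X)\ge1$ for the objects $X$ of the pattern and $(\psi,Y)\le1$ for the other objects $Y$. After each error their machine recalculates the portrait and erases every example except the extreme vectors, now called support vectors. The intention is to reach any prescribed probability of error without accumulating the sample. The same economy is used in incremental support vector learning [2].

The sharp statistical results concern a different object, the portrait of the whole sample. For the support vector machine, its error after $t$ examples is of order $m/t$ [3], and sharp margin bounds are also known [4]. No method improves the order $m/t$ in the worst case [5]. These results do not apply to the machine of [1], because an erased example may be needed later. For the analogous rule in linear programming with $N$ constraints, the mean number of corrections can be of order $\log^2N$ in two dimensions [6] and $\Omega(\log^mN)$ in any fixed dimension $m$ [7].

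Other ways of saving memory have their own costs. Learning with a fixed number of stored examples was studied by Floyd [8] and by Ameur, Fischer, Höffgen and Meyer auf der Heide [9]. The method of [9] covers half-spaces, but the number of stored examples appears in the exponent of its sample size. Boosting by filtering [10] uses a memory that grows with the required accuracy. The linear programming methods of Seidel [11] and Clarkson [12], and the streaming methods [13, 14], return repeatedly to the same data.

The present article shows that the portrait of the whole sample can be obtained, exactly in distribution, without keeping the sample. The examples are assumed independent and separable. The number stored does not depend on the sample size, the margin, or the precision of the coordinates.

- With $O(m^3\log2m)$ stored examples, the distribution of the portrait of $n$ examples is reproduced by reading at most $6mn$ on average (Theorem 1).
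- With the same order of memory, a vote of three portraits has mean error at most $Cm/t$ at every time $t$, where $C$ is an absolute constant (Theorem 2).
- The factor $m$ in Theorem 1 is necessary if the memory is fixed and the answer must be the portrait of stored examples (Theorem 3).
- For a closed class of finite Vapnik–Chervonenkis dimension, if some method with answers in the class has mean error $O(1/t)$, then so does one that stores a fixed number of examples and rules of the class (Theorem 4).

We know of no earlier method that achieves the first or the second of these conclusions with a fixed number of stored examples.

Several ingredients are known. Our two recursions are modeled on [11] and [12], and the vote of three follows [10]. The conditional independence and the sampling estimates in Section 3 are familiar in random optimization and stochastic geometry [15–17]. The new step is to replace erased examples by fresh examples that the stored portraits accept, and to show that these replacements need be nested at most $m$ deep.

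## 2. Examples and Extreme Vectors

An *example* is a pair $z=(a,b)\in E_m\times\mathbb R$, understood as the inequality $(a,\psi)\ge b$. The *portrait* $\psi(G)$ of a finite set $G$ of examples is the shortest vector satisfying all of them. The problem of [1] has examples $(X,1)$ and $(-Y,-1)$. The homogeneous support vector machine has examples $(yX,1)$, where $y=\pm1$ is the label of $X$.

The examples are independent, with an unknown distribution $\mu$. We call $\mu$ *separable* if there is a set of probability one all of whose finite subsets are feasible. In the support vector problem it suffices that $y(w,X)>0$ almost surely for some $w$. Separability is assumed throughout.

To resolve ties, attach to each example an independent *tag* $\tau$, uniform on $(0,1)$. From now on $\mu$ is the distribution of tagged examples. All finite sets considered are feasible and have distinct tags.

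**Proposition 1.** *Put $k=m$. There is a rule selecting a subset $\kappa(G)\subset G$ from every finite set $G$ with the following properties. Call $B$ a basis if $\kappa(B)=B$. Each basis has a set $V(B)$ of examples, its violators, and:*

*(A) $\kappa(G)$ is a basis with at most $k$ elements.*

*(B) If $B\subset G$ is a basis, then $\kappa(G)=B$ if and only if $G\cap V(B)=\varnothing$.*

*Moreover, $\psi(\kappa(G))=\psi(G)$, and $\psi(B)$ satisfies every example outside $V(B)$. The rule and the test for violation use only the order of the tags.*

We use lexicographic perturbation. Relax each inequality to $(a,\psi)\ge b-\varepsilon^\tau$. For small $\varepsilon>0$, the normals of the inequalities that are tight at any one point are linearly independent. Indeed, a nontrivial relation $\sum\lambda_i a_i=0$ among them would give $\sum\lambda_i b_i=\sum\lambda_i\varepsilon^{\tau_i}$, which is false for small $\varepsilon$.

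The shortest feasible vector therefore has a unique expansion in the tight normals, with nonnegative coefficients. By the Kuhn–Tucker conditions, $B$ is the set of examples with positive coefficients precisely when the following two conditions hold.

1. The normals of $B$ are independent, and the system $\sum_{j\in B}(a_i,a_j)\alpha_j=b_i-\varepsilon^{\tau_i}$, $i\in B$, has a positive solution.
2. The vector $\sum_{j\in B}\alpha_ja_j$ satisfies every relaxed inequality of $G$.

Each inequality in these conditions concerns the sign of an expression $c_0+\sum c_i\varepsilon^{\tau_i}$ whose coefficients do not involve the tags. For small $\varepsilon$ this sign is constant and depends on the tags only through their order.

Define $\kappa(G)$ as the resulting set $B$, and $V(B)$ as the set of examples that fail the test in condition 2 for all small $\varepsilon$. Condition 1 says that $B$ is a basis, so (A) and (B) follow. Letting $\varepsilon\to0$ gives the Kuhn–Tucker conditions for both $B$ and $G$ without relaxation. This proves the remaining assertions. ∎

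Any measurable pair $(\kappa,V)$ satisfying (A) and (B), with $k\ge1$, will be called a *selection rule of order $k$*. The constructions in Sections 3–5 use only these two properties.

The support vector machine with a free offset $c$ gives a rule of order $m+1$. To see this, apply Proposition 1 to the squared norm $\|w\|^2+\lambda c^2$ and let $\lambda\to0$. Each decision depends on the signs of finitely many rational functions of $\lambda$, so it is eventually constant.

We shall often use the following consequence of (B). For $z\notin G$,

$$
z\notin V(\kappa(G))
\iff \kappa(G\cup\{z\})=\kappa(G)
\iff z\notin\kappa(G\cup\{z\}). \tag{1}
$$

For the last implication from right to left, observe that $\kappa(G\cup\{z\})$ is then a basis contained in $G$ with no violator in $G$.

## 3. Memory and Principle of Operation

The machine consists of memory cells, counters, a source of uniform random integers, and a learning unit. Each cell holds one example that has been read. An erased example cannot be recovered. The learning unit evaluates $\kappa$ and tests for violation.

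Our machines use no more counters, in order of magnitude, than cells. Each counter has $O(\log(k+n+t))$ bits, where $n$ is the requested sample size and $t$ is the number of examples read.

The tags of Proposition 1 need not be stored. The rank of the $t$th tag among the first $t$ is uniform and independent of the order of the earlier tags. It suffices to generate this rank and update the ranks of the stored examples.

Write $\mu_U$ for $\mu$ conditioned on a set $U$. To *draw from $U$* is to read examples until one falls in $U$. A *plan* is a finite family $\mathcal U=(U_i)_{i\in I}$ of sets of positive measure. A sample from the plan consists of independent examples $z_i$ with distributions $\mu_{U_i}$. The mean number of examples read to obtain it is the *weight*

$$
\omega(\mathcal U)=\sum_{i\in I}\frac1{\mu(U_i)}.
$$

In the next three propositions, $F$ is a fixed finite set. It represents examples already in memory.

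**Proposition 2.** *Let $Z$ be a sample from $\mathcal U$. Put $B=\kappa(F\cup Z)$ and $J=\{i:z_i\in B\}$. Given $J$ and $z_J=(z_i)_{i\in J}$, the other examples form a sample from the residual plan*

$$
(U_i\setminus V(B))_{i\notin J}.
$$

*Also, for every $l\in I$ and every nonnegative function $g$,*

$$
\mathbf E\,\frac{\mathbf 1\{z_l\notin B\}\,g(B)}{\mu(U_l\setminus V(B))}
\le\frac{\mathbf E\,g(B^{(l)})}{\mu(U_l)},
\qquad B^{(l)}=\kappa(F\cup(Z\setminus\{z_l\})), \tag{2}
$$

*where $0/0=0$.*

Fix a possible set $J$ and values $z_J$, and put $B=\kappa(F\cup z_J)$. By (B), the selected indices are $J$ exactly when $z_J\subset B$ and $z_i\notin V(B)$ for every $i\notin J$. This restricts each remaining example separately, which proves the first assertion.

By (1), the event $z_l\notin B$ is the event $z_l\notin V(B^{(l)})$, and on it $B=B^{(l)}$. Integration over $z_l$ gives (2). ∎

**Proposition 3.** *Let $Z$ consist of $u$ independent draws from $U$, and put $p=\mu_U(V(\kappa(F\cup Z)))$. Then*

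$$
\mathbf E\,p\le\frac{k}{u+1}. \tag{3}
$$

*If $u\ge4k$, then also*

$$
\mathbf E\exp(\lfloor u/2\rfloor p)\le4^k. \tag{4}
$$

By (1), $\mathbf Ep$ is the probability that the last of $u+1$ draws is selected. At most $k$ are selected, so symmetry gives (3).

For (4), let $\nu_i$ be the restriction of $\mu_U^i$ to the tuples $z$ contained in $\kappa(F\cup z)$. Regard $p$ as a function of such a tuple. The proof of Proposition 2 gives

$$
\mathbf E\,g(p)=\sum_{i=0}^k\binom ui\int g(p)(1-p)^{u-i}\,d\nu_i.
$$

Since $u>k$, we have $p<1$ almost surely. Take $g(p)=(1-p)^{-\lfloor u/2\rfloor}$, and compare with the same formula for $u'=\lceil u/2\rceil$ draws and $g=1$. We obtain

$$
\mathbf E(1-p)^{-\lfloor u/2\rfloor}
\le\max_{i\le k}\frac{\binom ui}{\binom{u'}i}
\le\left(\frac{u}{u'-k}\right)^k\le4^k.
$$

Finally, $e^p\le(1-p)^{-1}$. ∎

Proposition 2 allows erased examples to be replaced by fresh ones. The fresh examples will themselves have to be erased and replaced. The next proposition limits the depth of this process.

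We say that $(F,U)$ has *freedom at most $j$* if

$$
|\kappa(F\cup Z)\setminus F|\le j\qquad\text{for every finite }Z\subset U.
$$

Every pair has freedom at most $k$. If the freedom is zero, then (B) gives $\kappa(F\cup Z)=\kappa(F)$, and nothing need be read.

**Proposition 4.** *Let $(F,U)$ have freedom at most $j$. Let $B\subset F\cup U$ be a basis with no violator in $F$, and let $W\subset U\cap V(B)$ be finite and nonempty. Then*

$$
(F\cup B\cup W,\ U\setminus V(B))
$$

*has freedom at most $j-1$.*

Take a finite $Z\subset U\setminus V(B)$. Put $G=F\cup B\cup W\cup Z$ and $B'=\kappa(G)$. The violators of $B$ in $G$ are exactly the members of $W$.

Suppose that $B'$ misses $W$. Applying (B) to $B\cup B'$, once with each basis, gives $B=\kappa(B\cup B')=B'$. This is impossible, since $G$ contains violators of $B$ and none of $B'$.

Thus $B'$ meets $W$, which is disjoint from $F$. Since $B'$ has at most $j$ elements outside $F$, it has at most $j-1$ outside $F\cup B\cup W$. ∎

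## 4. Learning Regime. Reproduction of the Generalized Portrait

We first describe a procedure that needs few cells but reads many examples. It will be used only when a faster procedure fills its memory.

**Procedure $S_j(F,\mathcal U)$.** The pair $(F,\bigcup U_i)$ is assumed to have freedom at most $j$.

1. Put $B=\kappa(F)$. If $j=0$, return $B$.
2. Take the entries of the plan in uniformly random order. For the current entry $i$, draw $z$ from $U_i$.
   - If $z\notin V(B)$, erase it.
   - Otherwise form $\mathcal U'$ from the sets $U_l\setminus V(B)$, where $l$ runs over the earlier entries that do not supply a member of $B$. Replace $B$ by $S_{j-1}(F\cup B\cup\{z\},\mathcal U')$, and keep only $F$ and the new basis.
3. When all entries have been taken, return $B$.

An example drawn in an inner call is credited to the outer entry from which its set was derived.

**Proposition 5.** *The output of $S_j(F,\mathcal U)$, together with the indices of its members, has the distribution of $\kappa(F\cup Z)$, where $Z$ is a sample from $\mathcal U$. The procedure reads at most $2\,j!\,\omega(\mathcal U)$ examples on average. For $j\le k$ it uses $O(k^2)$ cells beyond those needed for $F$ and for testing membership in the $U_i$.*

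We use induction on $j$. The case $j=0$ is immediate. Proposition 4 justifies the index $j-1$ in the inner calls.

Fix the order of the entries. We claim that after $t$ entries the indexed basis has the same distribution as the indexed basis of a fully retained sample from these entries, taken together with $F$.

Suppose that this holds after $t-1$ entries. For the fully retained sample, condition on its indexed basis $B$ and on the next example $z$. If $z\notin V(B)$, the basis is unchanged. Otherwise, by Proposition 2, the new basis has the distribution of $\kappa(F\cup B\cup\{z\}\cup Z')$, with $Z'$ a sample from $\mathcal U'$. The inner call produces exactly this conditional distribution. The claim follows.

We may therefore use a fully retained sample to calculate the mean weight of the inner plan at step $t$, counted as zero if there is no call. Let the plan have $n$ entries, let $I_t$ be the set of the first $t$, and let $i_t$ be the last of them. Apply (2) with $g(B)=\mu_{U_{i_t}}(V(B))$, and then (1). The mean weight is at most

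$$
\sum_{l\in I_{t-1}}
\frac{\mathbf P\{z_{i_t}\in\kappa(F\cup z_{I_t\setminus\{l\}})\}}{\mu(U_l)}.
$$

Now average over the order, for $t\ge2$. A given $l$ belongs to $I_{t-1}$ with probability $(t-1)/n$. Given this event and $I_t$, the index $i_t$ is uniform on the $t-1$ elements of $I_t\setminus\{l\}$. At most $j$ of these are selected. The mean weight at step $t$ is therefore at most $j\omega(\mathcal U)/n$.

The direct draws cost $\omega(\mathcal U)$ on average. Hence the total mean cost is at most $c_j\omega(\mathcal U)$, where

$$
c_0=0,\qquad c_j=1+jc_{j-1}=j!\sum_{i=1}^j\frac1{i!}\le2\,j!.
$$

There are at most $k$ nested levels that draw examples. Each holds one basis and one further example. ∎

We shall use only plans with two kinds of entries, and inner plans inherit the two kinds. The plan and its random order then require only a constant number of counters per level. Each stored example records its kind in place of its index.

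For the faster procedure, put

$$
s=4(k+1)\left\lceil\log_2(4^{k+1}k!)\right\rceil=O(k^2\log2k).
$$

**Procedure $T_j(F,U,n)$.** The pair $(F,U)$ is assumed to have freedom at most $j$.

1. If $j=0$, return $\kappa(F)$. If $n\le s$, draw a set $Z$ of $n$ examples from $U$ and return $\kappa(F\cup Z)$.
2. Put $u=\lfloor n/(k+1)\rfloor$ and $v=n-u$. Calculate $B=T_j(F,U,u)$.
3. Make $v$ further draws from $U$, keeping only the set $W$ of violators of $B$. Stop early if $|W|$ reaches $s$.
4. If $W$ is empty, return $B$. If $0<|W|<s$, return
$$
T_{j-1}\bigl(F\cup B\cup W,\ U\setminus V(B),\ n-|B\setminus F|-|W|\bigr).
$$
5. If $|W|$ reached $s$ after $v'$ draws, return $S_k(F\cup B\cup W,\mathcal U')$. Here $\mathcal U'$ has $u-|B\setminus F|+v'-s$ entries equal to $U\setminus V(B)$ and $v-v'$ entries equal to $U$.

**Theorem 1.** *Let a selection rule of order $k$, a stored finite set $F$, and an integer $n\ge1$ be given. The procedure $T_k$, with $U$ the whole space, returns a basis with exactly the distribution of $\kappa(F\cup Z)$, where $Z$ consists of $n$ independent examples. It reads at most $6kn$ examples on average and never uses more than $O(k^3\log2k)$ cells beyond $F$.*

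*In particular, for every separable distribution in $E_m$, the distribution of the portrait of $n$ examples is reproduced with $O(m^3\log2m)$ cells and a mean of at most $6mn$ examples read.*

We prove by induction on $n$ that $T_j(F,U,n)$ has the required distribution for $n$ draws from $U$, and reads at most $C_jn/\mu(U)$ examples on average. Here

$$
C_0=0,\qquad C_j=\left(1+\frac1k\right)(C_{j-1}+2). \tag{5}
$$

The cases in step 1 are immediate. Every recursive call of $T$ has a smaller value of $n$.

*Distribution.* In a fully retained sample of $n$ draws, condition on the basis $B$ of $F$ and the first $u$ draws. Condition also on the values and positions of the violators found in step 3. By Proposition 2 and independence, the examples passed over are independent draws from $U\setminus V(B)$. Those not yet reached are independent draws from $U$.

These are exactly the plans in steps 4 and 5. The distribution is therefore correct by Propositions 4 and 5 and the induction hypothesis.

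*Number of examples.* We measure costs in units of $1/\mu(U)$. Imagine that step 3 always makes all $v$ draws. Let $A$ be the event that at least $s$ of them violate $B$. Put $p=\mu_U(V(B))$, and let $N'$ be $u-|B\setminus F|$ plus the number of nonviolators among these $v$ draws.

Put $\theta=1/(4(k+1))$. Since $n>s\ge8(k+1)^2$, both values $u'=u$ and $u'=u-1$ satisfy

$$
u'\ge4k,\qquad \lfloor u'/2\rfloor\ge\theta n.
$$

For a basis obtained from $u'$ draws, let $R$ count its violators among $v$ further draws. By (4), applied with the corresponding value of $p$,

$$
\mathbf E(1+\theta)^R\le\mathbf E e^{\theta np}\le4^k.
$$

As $1+\theta\ge2^\theta$, it follows that

$$
\mathbf P\{R\ge s\}\le4^k2^{-\theta s}\le\delta_0,
\qquad \delta_0=\frac1{4\,k!}. \tag{6}
$$

In particular, $\mathbf P(A)\le\delta_0$. We also have

$$
\mathbf E\frac{N'}{1-p}\le n,
\qquad
\mathbf E\frac{\mathbf1_A N'}{1-p}\le n\delta_0. \tag{7}
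$$

To verify (7), consider separately the contribution of each example of a fully retained sample. For one of the first $u$, use (2) with $g=1$ or $g(B)=\mathbf P(A\mid B)$. In the latter case apply (6) with $u'=u-1$. One of the last $v$ examples contributes with conditional probability $1-p$, and conditioning on its being a nonviolator cannot increase the probability of $A$. Thus each example contributes at most $1$ to the first expectation and at most $\delta_0$ to the second.

Step 2 costs at most $C_jn/(k+1)$, and step 3 at most $n$. By (7), the mean cost of step 4 is at most $C_{j-1}n$. By Proposition 5, the mean cost of step 5 is at most

$$
2\,k!\;\mathbf E\left[\mathbf1_A\left(\frac{N'}{1-p}+n\right)\right]
\le4\,k!\,n\delta_0=n.
$$

By (5), the sum is at most $C_jn$. Finally, $C_k\le2ek<6k$.

*Memory.* The recursion in step 2 stores no examples while it waits. It is a loop through the numbers $\lfloor n/(k+1)^i\rfloor$ in increasing order. Consequently at most $k$ levels hold examples at any time. Each holds at most $k+s$, and its basis also serves to test membership in the inner sets. At most one call from step 5 is active, and it adds $O(k^2)$ cells. ∎

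Each example read is tested against $O(k)$ bases. The number of evaluations of $\kappa$ is at most one plus the number of examples read. Every probabilistic bound that concerns only the portrait of $n$ examples holds unchanged for the output.

There is also a consequence for optimization.

**Corollary.** *Given $N$ feasible linear inequalities in $E_m$ in read-only memory, their shortest solution can be found with $O(m^3\log2m)$ cells and counters and a mean of $O(m^2N)$ accesses.*

Take $\mu$ uniform on the inequalities and $n=2mN$. By (3), the mean fraction violated by the output is at most $1/(2N)$. With probability at least $1/2$ the output therefore satisfies them all. Being the portrait of a subset, it is then optimal. Check this in one scan and repeat if necessary. ∎

## 5. Recognition Regime

Suppose now that the examples are objects with labels $\pm1$, and that each basis $B$ gives a classifier $h_B$ that is correct outside $V(B)$. For the support vector problem we take $h_B(X)=\operatorname{sgn}(\psi(B),X)$, with either convention at zero. The *error* of a classifier is the probability that it gives a new example the wrong label.

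Theorem 1 and (3) give mean error at most $k/n$ at a cost of order $kn$. A vote of three classifiers removes the factor $k$ from the cost.

**Theorem 2.** *For such a selection rule of order $k$, there are machines with $O(k^3\log2k)$ cells that have the following properties, with absolute constants.*

*(a) After every number $t\ge1$ of examples, the current classifier has mean error at most $Ck/t$.*

*(b) Given $\varepsilon,\delta\in(0,1)$, the machine stops after a mean of $O((k+\log(1/\delta))/\varepsilon)$ examples. With probability at least $1-\delta$, its error is at most $\varepsilon$.*

*In particular, these statements hold with $k=m$ for every distribution strictly separated by a hyperplane through the origin of $E_m$, and with $k=m+1$ for an arbitrary hyperplane.*

We begin with an elementary estimate. Read $n$ examples and keep the first $q$ that fall in a set of measure $\eta$, or all of them if there are fewer. Given their number $r$, they are independent draws from that set. Since $r=\min(q,R)$ with $R$ binomial, and $\mathbf E[\eta/(R+1)]\le1/(n+1)$, we have

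$$
\mathbf E\frac{\eta}{r+1}\le\frac1{n+1}+\frac\eta q. \tag{8}
$$

Let $n$ be a multiple of $k$. A *trial of size $n$* consists of four steps.

1. Obtain $B_1$ by Theorem 1, with sample size $n/k$ and no stored examples.
2. Read $n$ examples. Let $F$ consist of those in $V(B_1)$, up to the first $k^2$.
3. Obtain $B_2$ by Theorem 1, with sample size $n/k$ and stored set $F$.
4. Let $D$ be the set on which $h_{B_1}$ and $h_{B_2}$ disagree. Read $n$ examples, and let $B_3$ be the basis of those in $D$, up to the first $k^2$.

The result is the majority vote of $h_{B_1},h_{B_2},h_{B_3}$. A trial reads at most $14n$ examples on average.

By (3), both $\mathbf E\mu(V(B_1))$ and $\mathbf E\mu(V(B_2))$ are at most $k^2/n$. Hence $\mathbf E\mu(D)\le2k^2/n$.

Given $B_1$ and $F$, the basis $B_2$ has the distribution of $\kappa(F\cup Z)$ for an independent sample $Z$. Hold $Z$ fixed and apply (3) to the draws that make up $F$. With (8), this gives

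$$
\mathbf E\mu(V(B_1)\cap V(B_2))
\le k\left(\frac1n+\frac{\mathbf E\mu(V(B_1))}{k^2}\right)\le\frac{2k}n.
$$

Similarly, $\mathbf E\mu(D\cap V(B_3))\le3k/n$. The vote can be wrong only on these two sets, so its mean error is at most $5k/n$.

For (a), divide learning into phases $j=0,1,\ldots$. In phase $j$, repeat trials of size $n=k2^j$ until one finishes within $28n$ examples. Allot exactly $28n$ examples to each attempt. At the end of the phase, adopt the classifier of the successful attempt.

An attempt succeeds with probability at least $1/2$. The adopted classifier therefore has mean error at most $10\cdot2^{-j}$. It is independent of the numbers of attempts in all the phases. Each of these numbers is geometric, with second moment at most $6$. By the triangle inequality in $L^2$, the time $t_j$ at which phase $j$ ends satisfies

$$
(\mathbf E t_j^2)^{1/2}\le28k\,2^{j+1}\sqrt6\le140k2^j.
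$$

Given that phase $j$ is in progress, the current classifier has mean error at most $20\cdot2^{-j}$. For $j=0$ this holds for any initial classifier. Put $x=t/(140k)$. The mean error at time $t$ is then at most

$$
20\sum_{j\ge0}2^{-j}\,\mathbf P\{t_j>t\}
\le20\sum_{j\ge0}2^{-j}\min\{1,4^j/x^2\}
\le\frac{80}{x}.
$$

This proves (a).

For (b), take $n=k\lceil40/\varepsilon\rceil$. A trial has error at most $\varepsilon/4$ with probability at least $1/2$. Test its result on $\ell=\lceil12\varepsilon^{-1}\ln(4/\delta)\rceil$ fresh examples. Accept if there are at most $\varepsilon\ell/2$ mistakes, and otherwise repeat.

By Chernoff's inequalities, a classifier with error above $\varepsilon$ is accepted with probability at most $\delta/4$. One with error at most $\varepsilon/4$ is rejected with probability at most $\delta/4$. Each repetition thus ends in acceptance with probability at least $3/8$. The mean number of repetitions is at most $8/3$, and the probability of accepting a classifier with error above $\varepsilon$ is at most $2\delta/3$. ∎

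Summing (a) over time shows that the mean number of recognition mistakes on the first $t$ examples is $O(k\log(2+t/k))$.

## 6. The Number of Examples That Must Be Read

The factor $m$ disappeared in Theorem 2 because only a small error was required. For reproduction of the portrait it cannot be avoided. We prove this for machines that, like the machine of [1], answer with the portrait of examples held in their cells. Their counters and computations may be arbitrary.

**Theorem 3.** *Let $m\ge2$ and $M\ge1$. For every sufficiently large $n$ there is a separable distribution on finitely many examples of the forms $(X,1)$ and $(-Y,-1)$, with $X,Y\in E_m$, that has the following property. Suppose a machine with $M$ cells returns the portrait of some of its stored examples. If its output is within total variation distance $1/4$ of the portrait of $n$ examples, then it reads at least $mn/10^4$ examples on average.*

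Put $h=\lfloor m/2\rfloor$ and $L=Mh^2$. We work in dimension $2h$, adding a zero coordinate if necessary. In the distribution to be constructed, each extreme vector determines where the next must be sought.

*The inequalities.* For a word $w$ of length at most $h$ over $\{0,1,\ldots,L\}$, put $\alpha(w)=\sum_iw_i(L+1)^{-i}$. Use variables $x=(u_1,v_1,\ldots,u_h,v_h)$, with $u_0=v_0=0$. The *frequent* inequalities are

$$
u_j\ge u_{j-1},\qquad v_j\ge2\alpha(w)u_j-\alpha(w)^2
\qquad(1\le j\le h,\ |w|=j).
$$

For each word $w$ of length $j-1$ and each letter $c\ne0$, there is also a *rare* inequality $z_{wc}$:

$$
u_j\ge\alpha(wc)-(L+1)^{2h}\bigl(v_{j-1}-2\alpha(w)u_{j-1}+\alpha(w)^2\bigr).
$$

Consider all the frequent inequalities together with any set of rare ones. Each inequality bounds one variable from below in terms of earlier variables. The lexicographic minimum is therefore found one coordinate at a time. It is

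$$
u_j=\alpha(w_1\ldots w_j),\qquad v_j=u_j^2, \tag{9}
$$

where $w_j$ is the largest $c$ for which $z_{w_1\ldots w_{j-1}c}$ is present, or $0$ if there is none. Indeed, for a rare inequality with a different prefix, the bracket is at least $(L+1)^{-2h}$, so its right side is negative. Denote the point (9) by $x(w)$.

*Conversion to a portrait.* The $2h$ inequalities that determine the successive coordinates of $x(w)$ have a triangular matrix of normals with unit diagonal. For small $\rho>0$, the vector $\xi=(1,\rho,\ldots,\rho^{2h-1})$ is a strictly positive combination of these normals, with coefficients $\rho^{i-1}(1+O(\rho))$. For large $\Lambda$, the same is true of $x(w)+\Lambda\xi$.

There are finitely many systems, so $\rho$ and $\Lambda$ can be chosen for all of them at once. After the substitution $\psi=x+\Lambda\xi$, the Kuhn–Tucker conditions show that the portrait is $x(w)+\Lambda\xi$. We can also choose $\rho$ so that $\xi$ is orthogonal to no normal, and $\Lambda$ so that no new right side vanishes. Dividing by the absolute values of the right sides gives examples of the required forms.

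*The distribution.* Give each rare example probability $1/(Ln)$, and divide the remaining probability equally among the frequent ones.

As $n\to\infty$, a sample of size $n$ contains all frequent examples with probability tending to one. The counts of the rare examples tend to independent Poisson variables of mean $1/L$. The number of nonzero letters in (9) therefore tends to a binomial variable with parameters $h$ and $1-1/e$. For large $n$, it is at least $q=\lceil h/2\rceil$ with probability at least $1/2$.

With probability at least $1/4$, the machine must consequently return $x(w)+\Lambda\xi$ for a word with at least $q$ nonzero letters. This vector satisfies all frequent inequalities, so adding them does not change the machine's portrait. By (9), the memory must then contain $z_{w_1\ldots w_j}$ for every $j$ with $w_j\ne0$. Call the first $q$ of these examples a *chain*. There are $\binom hqL^q$ possible chains.

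*Time needed to collect a chain.* Put $N=\lfloor hn/400\rfloor$. If a chain is in memory by time $N$, one of two events has occurred.

The first is that a rare example arrived whose word was a proper prefix of the word of an example then in memory. Its probability is at most

$$
\frac{NMh}{Ln}\le\frac1{400}.
$$

The second is that the members of some chain arrived in order of increasing length. Its probability is at most

$$
\binom hqL^q\binom Nq(Ln)^{-q}
\le2^h\left(\frac{eh}{400q}\right)^q
\le\left(\frac{8e}{400}\right)^q<\frac1{16}.
$$

The two probabilities total less than $1/8$. The machine therefore reads more than $N$ examples with probability at least $1/8$. Its mean cost is at least $hn/3200\ge mn/10^4$. ∎

## 7. Other Classes of Decision Rules

The nesting of filters also applies where no selection rule is available.

Let $\mathcal H$ be a class of binary classifiers with finite Vapnik–Chervonenkis dimension $d\ge1$, and let the labels be given by a member of $\mathcal H$. We assume the usual measurability conditions, including measurability of the choices made below. A learning method is *proper* if its answer belongs to $\mathcal H$.

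A set of labeled points is *realizable* if some member of $\mathcal H$ is correct on all of it. Following [3], the class has *dual Helly number at most $k$* if a set is realizable whenever all its subsets of size at most $k$ are realizable. The class is *closed* if a set is realizable whenever all its finite subsets are.

In this section the machine may store members of $\mathcal H$ as well as examples. It obtains a member only by requesting one that is correct on a specified realizable set. Any such member will do, so the stored rules are not used to encode further information.

**Theorem 4.** *If $\mathcal H$ has dual Helly number at most $k$, then for each prescribed $t$ there is a proper one-pass method that reads at most $t$ examples and has mean error*

$$
O\bigl(dk^2\log(2dk)/t\bigr).
$$

*It stores $O(dk^3\log(2dk))$ examples, $O(k)$ members of $\mathcal H$, and $O(k)$ counters.*

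*Consequently, for a closed class of finite Vapnik–Chervonenkis dimension, the following are equivalent.*

*(i) Some proper method has mean error $O(1/t)$, uniformly over targets and distributions.*

*(ii) The dual Helly number is finite.*

*(iii) Some proper one-pass method attains this order while storing a fixed number of examples, members of the class, and counters of logarithmic length.*

The connection between (i) and (ii) is due to Bousquet, Hanneke, Moran and Zhivotovskiy [3]. The new assertion is (iii).

We use the following form of the standard uniform bound [18]. For an absolute constant $C'\ge2$, the largest error of a member of $\mathcal H$ consistent with $r$ independent examples has mean at most $C'd\ln(r+2)/(r+1)$.

Put $K=k+1$. Choose an integer $s=O(dk^2\log(2dk))$ such that

$$
s\ge(K+1)^2\Delta,\qquad \Delta=C'd\ln(s+2).
$$

Write $V(f)$ for the set of labeled points on which $f$ is wrong. The following procedure returns a member of $\mathcal H$ that is correct on $F$. It is started with $j=K$, $F=\varnothing$, and $U$ the set of all labeled points.

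**Procedure $P_j(F,U,n)$.**

1. If $j=0$, return a member correct on $F\cup U$. Otherwise, if $n=0$, return a member correct on $F$.
2. Calculate $f=P_j(F,U,\lfloor n/(K+1)\rfloor)$.
3. Read $n$ examples. Let $W$ consist of those in $U\cap V(f)$, up to the first $s$.
4. Return $P_{j-1}(F\cup W,U\setminus V(f),n)$.

We must check that the request at $j=0$ can be met. At that moment the enclosing calls hold rules $f_1,\ldots,f_K$ and sets $W_1,\ldots,W_K$, numbered from the outside. All these rules are correct on $U$.

On $W_i$, the earlier rules are correct because of the filters, and the later rules because they are correct on all examples stored outside their calls. Thus every point of $F\cup U$ is misclassified by at most one of the $k+1$ rules. Any $k$ points are correctly classified by one of them. The Helly property now shows that $F\cup U$ is realizable.

Define $c_0=0$ and $c_j=(1+1/K)(c_{j-1}+1)$, so that

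$$
c_j=c_{j-1}+1+\frac{c_j}{K+1},\qquad c_K\le eK.
$$

By induction on $j$ and $n$, the procedure reads at most $c_jn$ examples. We claim also that its answer $g$ satisfies

$$
\mathbf E\mu(U\cap V(g))\le\frac{\Delta c_j}{n+1}. \tag{10}
$$

This is clear in step 1. Otherwise put $\eta=\mu(U\cap V(f))$. The induction hypothesis gives $\mathbf E\eta\le\Delta c_j(K+1)/(n+1)$.

The answer $g$ is correct on $W$. By the uniform bound and (8), the mean measure of its errors in $U\cap V(f)$ is at most

$$
\Delta\left(\frac1{n+1}+\frac{\mathbf E\eta}{s}\right)
\le\frac{\Delta}{n+1}\left(1+\frac{c_j}{K+1}\right).
$$

The mean measure of its errors in the rest of $U$ is at most $\Delta c_{j-1}/(n+1)$. Adding these estimates proves (10).

With $n=\lfloor t/(eK)\rfloor$, the mean error is at most $e^2K^2\Delta/t$. As in Section 4, step 2 is carried out by a loop. Each of the $K$ levels therefore holds only one rule and at most $s$ examples. This proves the first assertion, and shows that (ii) implies (iii). Clearly (iii) implies (i).

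For completeness, we recall the argument of [3] that (i) implies (ii). If a closed class has infinite dual Helly number, it has minimal unrealizable sets of arbitrarily large finite size $r+1$. Delete a uniformly random point from such a set, and take the uniform distribution on the remaining $r$ points. This distribution is realizable.

After $t=\lfloor\frac12r\ln r\rfloor$ examples, some point of the support is still unseen with probability tending to one. Given the sample, the deleted point is uniform among all unseen points of the original set. A proper answer is wrong somewhere on that set. With probability at least $1/2-o(1)$, it is therefore wrong at a point of the support.

For some choice of the deleted point, its mean error is thus at least $(1/2-o(1))/r$. Since $t/r\to\infty$, this contradicts (i). ∎

Two questions remain open here. We do not know whether $O(m)$ cells suffice in Theorems 1 and 2. Nor do we know whether, when answers outside the class are allowed, every class of finite Vapnik–Chervonenkis dimension can be learned with mean error $O(1/t)$ and a fixed number of stored examples.

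## LITERATURE CITED

1. V. N. Vapnik and A. Ya. Chervonenkis, On a Class of Perceptrons, Avtomatika i Telemekhanika, 25, No. 1 (1964).
2. N. A. Syed, H. Liu, and K. K. Sung, Handling Concept Drifts in Incremental Learning with Support Vector Machines, Proc. KDD (1999).
3. O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, Proper Learning, Helly Number, and an Optimal SVM Bound, Proc. COLT (2020).
4. S. Hanneke and A. Kontorovich, Sharp Margin-Based Generalization Bounds for Realizable SVM, arXiv:2609.17845 (2026).
5. D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting {0,1}-Functions on Randomly Drawn Points, Information and Computation, 115 (1994).
6. B. Gärtner, J. Solymosi, F. Tschirschnitz, P. Valtr, and E. Welzl, One Line and n Points, Random Structures and Algorithms, 23 (2003).
7. M. Milatz, Random Walks on Polytopes of Constant Corank, arXiv:1802.09324 (2018).
8. S. Floyd, Space-Bounded Learning and the Vapnik–Chervonenkis Dimension, Proc. COLT (1989).
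9. F. Ameur, P. Fischer, K.-U. Höffgen, and F. Meyer auf der Heide, Trial and Error: A New Approach to Space-Bounded Learning, Acta Informatica, 33 (1996).
10. R. E. Schapire, The Strength of Weak Learnability, Machine Learning, 5 (1990).
11. R. Seidel, Small-Dimensional Linear Programming and Convex Hulls Made Easy, Discrete and Computational Geometry, 6 (1991).
12. K. L. Clarkson, Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small, Journal of the ACM, 42 (1995).
13. T. M. Chan and E. Y. Chen, Multi-Pass Geometric Algorithms, Discrete and Computational Geometry, 37 (2007).
14. S. Assadi, N. Karpov, and Q. Zhang, Distributed and Streaming Linear Programming in Low Dimensions, Proc. PODS (2019).
15. B. Gärtner and E. Welzl, A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization, Discrete and Computational Geometry, 25 (2001).
16. M. C. Campi and S. Garatti, The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs, SIAM Journal on Optimization, 19 (2008).
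17. G. Last and I. Molchanov, Poisson Hulls, Bernoulli, 31 (2025).
18. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis Dimension, Journal of the ACM, 36 (1989).
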